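# All You Need Is Sum, If You May Ask Again

Claude

*Autonomous unpublished manuscript*

## Abstract

Can Sum replace the other aggregations of Graph Neural Networks (GNNs) on graphs of all sizes? Rosenbluth, Tönshoff and Grohe studied this question for Mean and Max. For a general aggregation, the standard replacement sums an encoding of the whole multiset of messages. That encoding can be exponentially larger than the memory the aggregation needs.

We prove that the exponential cost is unnecessary when messages may depend on their receiver. Every aggregation that can be evaluated in one scan with $s$ bits of memory is computed exactly by $\mathrm{poly}(s)$ Sum layers with one-bit messages, on all graphs at once. ReLU networks suffice precisely when the aggregation is aperiodic. The result extends to real-valued aggregations evaluated with rounding errors, at a cost polylogarithmic in the degree. It also turns deterministic insertion-only streaming algorithms for symmetric functions into adaptive linear sketches. In contrast, when messages depend only on their sender, even an exponentially large library of aggregations is not universal in this sense.

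## 1 Introduction

In each layer of a GNN, a vertex compresses the multiset of its incoming messages into one value. Sum, Mean and Max are the usual choices. Others include top-$k$ selection, higher moments, and learned binary operations. It is a basic question whether this variety is needed.

Xu et al. [2019] showed that Sum is as good as any aggregation at distinguishing graphs of bounded size. Rosenbluth, Tönshoff and Grohe [2023] asked about *uniform* expressivity, where one network must compute a function on graphs of all sizes. They proved that Sum-GNNs approximate Mean-GNNs and Max-GNNs on bounded features, and that this fails when the aggregated values are unbounded.

Even for messages of finite precision, two gaps remain.

1. The specific constructions handle one aggregation at a time. They exploit the form of Mean or Max and say nothing about the next aggregation one might design or learn.
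2. The generic construction is exponential. It sends one-hot vectors, so $s$-bit messages become vectors of dimension $2^s$. For a single Sum layer with integer messages this is unavoidable, already for Max on $\{1,\dots,2^s-1\}$. Indeed, a linear dependency among the encodings gives two multisets with disjoint supports and equal sums.

We therefore ask: *if an aggregation can be evaluated with little memory, can Sum replace it using few layers and short messages?* We show that it always can.

### 1.1 Our Contribution

- **Counting is enough.** In Section 3 we prove that the sum of a multiset in any finite commutative monoid $M$ is determined by $O(\log^{13}|M|)$ adaptive questions of the form "how many elements lie in this set?". The bound is independent of the size of the multiset.

- **One aggregation for all.** In Section 4.1 we replace any $s$-bit aggregation by $O(s^{13})$ Sum layers with messages in $\{0,1\}$. The replacement is exact and uniform. We also determine when ReLU is the only activation required.

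- **Rounding does little harm.** In Section 4.2 we treat real-valued aggregations whose evaluation incurs order-dependent errors. For example, every Lipschitz commutative monoid in $[0,1]^k$ is approximated within $\varepsilon$, up to degree $n$, by $\mathrm{poly}(k,\log(n/\varepsilon))$ Sum layers.

- **The receiver must have a say.** In Section 5 we show that with sender-only messages, every library of $2^{\mathrm{poly}(s)}$ aggregations of $\mathrm{poly}(s)$ precision needs $2^{\Omega(s)}$ layers for some $s$-bit aggregation.

Our upper bounds concern depth, message length and feature length. The feedforward networks inside the layers are look-up tables, and their size can be exponential in $\mathrm{poly}(s)$. We make no claim about learnability, and we have not optimized the exponent. The proofs and auxiliary lemmas are in the appendix.

### 1.2 Related Work

Sum decompositions of multiset functions go back to [Zaheer et al., 2017; Xu et al., 2019]. For a single continuous aggregation step, the dimension must in general grow with the size of the multiset [Wagstaff et al., 2019; Corso et al., 2020]. Ong and Veličković [2022] proposed learning a commutative monoid in place of a fixed aggregation. Grohe and Rosenbluth [2024] proved that receiver-dependent messages increase uniform expressivity. Recurrent Sum-GNNs emulate general message-passing algorithms, with resources that grow with the graph [Rosenbluth and Grohe, 2025].

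The closest results come from streaming and query complexity. Feldman et al. [2010] turned streaming algorithms for symmetric functions into mergeable summaries, with a merge operation that depends on the function. Streaming algorithms that support deletions can be turned into linear sketches [Ganguly, 2008; Li et al., 2014; Kallaugher and Price, 2020; Jiang et al., 2026]. These reductions rely on subtraction, which an aggregation need not support. At the other extreme are semilattices, where $y+y=y$. There, a polylogarithmic query bound follows by Möbius inversion from the AND-decision-tree theorem of Knop et al. [2021]. To our knowledge, no such bound was known for general commutative monoids.

Our proof borrows several tools:

- pigeonhole sparsification, as in [Eisenbrand and Shmonin, 2006];
- the sampling argument of Clarkson [1995];
- rounding at a vertex of a polytope, as in [Beck and Fiala, 1981];
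- weighted majority [Littlestone and Warmuth, 1994];
- the Steinitz lemma [Grinberg and Sevast'yanov, 1980].

Lemma 4.1 adapts an argument of Knill [1994] and the binary search used by Knop et al. [2021].

## 2 Preliminaries

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $s$ is a positive integer. A *multiset* over an alphabet $\Sigma$ is a finitely supported map $x:\Sigma\to\mathbb N$. We write $x(S)=\sum_{z\in S}x(z)$ and $|x|=x(\Sigma)$. Multisets are added and compared coordinatewise, and their *elements* are counted with multiplicity. Letters and finite sets of letters are identified with the corresponding multisets.

### 2.1 Graph Neural Networks

Graphs are finite and undirected, and each vertex $v$ carries a real feature vector $h(v)$. A *layer* $(\mathrm{msg},f,\mathrm{upd})$ computes

$$h'(v)=\mathrm{upd}\Big(h(v),\ f\big(\{\!\{\mathrm{msg}(h(v),h(w)):w\in N(v)\}\!\}\big)\Big).$$

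Here the *aggregation* $f$ maps multisets of messages to real vectors. A GNN is a finite sequence of layers, as in [Gilmer et al., 2017].

A *counting layer* has aggregation Sum and messages in $\{0,1\}$. A *broadcast layer* has a message function that ignores its first argument. The GNNs of Rosenbluth et al. [2023] consist of broadcast layers.

Feedforward neural networks (FNNs) have linear output nodes. We use the standard fact that a ReLU FNN can compute any given function on a finite set of vectors exactly.

### 2.2 Aggregations

The aggregations to be replaced are defined over a finite alphabet $\Sigma$ of real vectors. Our bounds on the number of layers do not depend on $|\Sigma|$.

An *$s$-bit scanner* is a deterministic automaton over $\Sigma$ with at most $2^s$ states, each labeled by an output vector.

- We call $f$ an *$s$-bit aggregation* if some $s$-bit scanner outputs $f(x)$ on every ordering of every multiset $x$.
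- A scanner is *$(n,\delta)$-accurate* for $f$ if its output is within $\delta$ of $f(x)$ on every ordering of every $x$ with $|x|\le n$. The output may depend on the ordering.
- We call $f$ *aperiodic* if there is $k_0$ such that $f(x+z)=f(x)$ for every multiset $x$ and letter $z$ with $x(z)\ge k_0$.

Max, top-$k$ and saturating counters are aperiodic. Parity is not.

### 2.3 Expressivity

An *emulation* of a layer $(\mathrm{msg},f,\mathrm{upd})$ is a sequence of counting layers that computes the same features. Its message and update functions must be compositions of $\mathrm{msg}$, $\mathrm{upd}$ and additional FNNs. Unless a degree bound is stated, one emulation must be correct on all graphs.

We denote by $T_f$ the transformation that assigns to each vertex the value of $f$ on its neighbors' input features, which are taken from $\Sigma$. A class of GNNs *approximates* $T_f$ if, for every $\varepsilon>0$, one of its members is within $\varepsilon$ of $T_f$ at all vertices of all graphs.

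## 3 A Few Counts Are Enough

A *counting query* to an unknown multiset $x$ names a set $S\subseteq\Sigma$ and receives $x(S)$. Each query may depend on the earlier answers.

Let $\chi$ be an arbitrary coloring of the multisets over $\Sigma$. A *move* turns $w+a$ into $w+b$, where $w,a,b$ are multisets with $\chi(a)=\chi(b)$. In our applications, $\chi(a)$ records the state of a scanner after reading $a$, so a move changes the aggregate little or not at all.

**Theorem 3.1.** *Let $\Sigma$ be any alphabet and let $\chi$ have at most $2^s$ colors. There is a deterministic algorithm that asks $O(s^{13})$ counting queries, such that any two inputs $x,x'$ that yield the same answers have equal size and are connected by at most $5|x|$ moves. The implied constant is absolute.*

The proof has three steps.

1. Every set $Z$ of letters has a small *dictionary*. One move trades any letter of $Z$ for a change in the multiplicities of the dictionary letters. The net change caused by a multiset is linear in that multiset, so it can be counted. Since multiplicities cannot be negative, trading requires a stock of dictionary letters. A stock of size $\mathrm{poly}(s)$ suffices.
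2. Every input has a short *profile*, which identifies letters that the input can produce in quantity. All but $\mathrm{poly}(s)$ of its elements are such letters.
3. The algorithm keeps weights on pairs of profiles. It lets $Z$ be the letters that nearly all pairs can produce. If it finds a new element outside $Z$, the total weight drops. Otherwise, one linear measurement settles pairs that carry half of the weight.

For a multiset $x$ over a commutative monoid $(M,+,0)$, let $[x]\in M$ be the sum of its elements. Moves for the coloring $\chi(x)=[x]$ preserve $[x]$, which gives the following.

**Corollary 3.2.** *For every commutative monoid $M$ with $|M|\le2^s$, the value $[x]$ is determined by $O(s^{13})$ counting queries.*

A polynomial bound is the best one can hope for: $M=(\mathbb Z/2)^s$ requires $s$ queries. To see this, let $x$ consist of sufficiently many copies of each unit vector. Fewer than $s$ queries have a common primitive integer kernel vector on these $s$ coordinates, with entries bounded in terms of $s$. Adding it to $x$ preserves the answers and changes $[x]$.

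## 4 Sum Subsumes Every Small Aggregation

A counting layer lets each vertex ask one counting query about its own incoming messages. We use this to run the algorithm of Section 3 at all vertices in parallel.

### 4.1 Graphs of All Sizes

When degrees are unbounded, so are the answers. We first reduce them to a finite range.

**Lemma 4.1.** *Corollary 3.2 remains true if each query returns only $\min(x(S),4^s+1)$, or only $x(S)\bmod k$ for a chosen $k\le2^s$. The second kind is unnecessary if some $k_0$ satisfies $k_0y=(k_0+1)y$ for all $y\in M$.*

**Theorem 4.2.** *Every layer with an $s$-bit aggregation $f$ has an emulation such that:*

1. *It consists of $O(s^{13})$ counting layers and is exact on all graphs.*
2. *It uses one additional feature coordinate, which holds an integer of $O(s^{14})$ bits.*
3. *Its additional FNNs use ReLU and sine activations. If $f$ is aperiodic, they use only ReLU.*

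**Corollary 4.3.** *Every $m$-layer GNN with $s$-bit aggregations is equivalent, on all graphs, to a Sum-GNN with $O(ms^{13})$ layers and one-bit messages.*

Aperiodicity is exactly the condition under which ReLU suffices.

**Theorem 4.4.** *If an $s$-bit aggregation $f$ is not aperiodic, then ReLU Sum-GNNs do not approximate $T_f$, whatever their depth, dimensions and real weights.*

### 4.2 Real-Valued Aggregations

A real-valued aggregation is normally evaluated with rounding, and the errors depend on the order of evaluation. Theorem 3.1 bounds the number of moves, so it covers this situation with a loss of $\log n+O(1)$ bits of accuracy.

**Theorem 4.5.** *Let $f$ have an $(n,\delta)$-accurate $s$-bit scanner. There is an aggregation $\tilde f$ such that:*

1. *$\|\tilde f(x)-f(x)\|\le10n\delta$ whenever $|x|\le n$.*
2. *On graphs of degree at most $n$, every layer with aggregation $\tilde f$ has an emulation by $O((s+\log n)^{13})$ counting layers, whose additional FNNs use only ReLU.*

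Conversely, the aggregation of a counting layer has an $(n,0)$-accurate scanner with $\lceil\log(n+1)\rceil$ bits. Hence, with a polylogarithmic budget for depth and scanner memory, one-bit Sum has the same power as all aggregations together.

The next corollary covers exactly associative and commutative operations of the kind that Ong and Veličković [2022] aim to learn.

**Corollary 4.6.** *Let $(W,\oplus)$ be a commutative monoid with $W\subseteq[0,1]^k$ and $\|a\oplus c-b\oplus c\|\le\lambda\|a-b\|$ for all $a,b,c\in W$. Let $\lambda\ge1$, $n\ge2$ and $0<\varepsilon\le1$. For every finite $\Sigma\subseteq W$, the $\oplus$-sum of up to $n$ messages from $\Sigma$ is computed within $\varepsilon$ by $O\big((k\log(\lambda n/\varepsilon))^{13}\big)$ ReLU counting layers.*

There is also a consequence for streaming. As in [Li et al., 2014], algorithms here are non-uniform, and memory means the state kept between updates.

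**Corollary 4.7.** *Suppose a function on the multisets of size at most $n$ has a deterministic one-pass insertion-only algorithm with $s$ bits of memory. Then it has a deterministic algorithm with $\mathrm{poly}(s,\log n)$ passes and memory that is correct on every stream of insertions and deletions whose net content is such a multiset. Each pass maintains a single linear counter.*

## 5 With Broadcast, No Library Is Enough

One might hope to avoid receiver-dependent messages by supplementing Sum with Mean, Max, or a few more carefully chosen aggregations. This is impossible.

A *$(b,q)$-library* is a nonempty set of at most $2^b$ aggregations. Each has an alphabet of at most $2^b$ letters and takes at most $2^b$ values on multisets of size at most $q$.

**Theorem 5.1.** *Let $q\ge3$ be prime, $s=\lceil\log(2q^2+2)\rceil$ and $b\ge1$. For every $(b,q)$-library there is an aperiodic $s$-bit aggregation $f$, with values in $\{0,1\}$, such that the following holds. Every broadcast GNN over the library that computes $T_f$ with error less than $1/2$ has at least*

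$$\frac{q-1}{3b}=\Omega\big(2^{s/2}/b\big)$$

*layers, even if its message and update functions are arbitrary.*

With $b=\mathrm{poly}(s)$, the library can contain all coordinatewise combinations of Sum, Mean, Max and median on fixed-point messages of any given length $\mathrm{poly}(s)$. It still needs exponentially many layers for $f$. By Theorem 4.2, polynomially many ReLU counting layers suffice.

## References

- Beck, J., and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM* 42.
- Corso, G., Cavalleri, L., Beaini, D., Liò, P., and Veličković, P. (2020). Principal neighbourhood aggregation for graph nets. *NeurIPS*.
- Eisenbrand, F., and Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters* 34.
- Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010). On distributing symmetric streaming computations. *ACM Transactions on Algorithms* 6. See also arXiv:cs/0611108.
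- Ganguly, S. (2008). Lower bounds on frequency estimation of data streams. *CSR*.
- Gilmer, J., Schoenholz, S., Riley, P., Vinyals, O., and Dahl, G. (2017). Neural message passing for quantum chemistry. *ICML*.
- Grinberg, V., and Sevast'yanov, S. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14.
- Grohe, M., and Rosenbluth, E. (2024). Are targeted messages more effective? *LICS*.
- Jiang, C., Liu, Y., and Yu, H. (2026). Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint.
- Kallaugher, J., and Price, E. (2020). Separations and equivalences between turnstile streaming and linear sketching. *STOC*. arXiv:1905.02358.
- Knill, E. (1994). Graph generated union-closed families of sets. Preprint.
- Knop, A., Lovett, S., McGuire, S., and Yuan, W. (2021). Log-rank and lifting for AND-functions. *STOC*. arXiv:2010.08994.
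- Li, Y., Nguyen, H., and Woodruff, D. (2014). Turnstile streaming algorithms might as well be linear sketches. *STOC*.
- Littlestone, N., and Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation* 108.
- Ong, E., and Veličković, P. (2022). Learnable commutative monoids for graph neural networks. *LoG*.
- Rosenbluth, E., and Grohe, M. (2025). Repetition makes perfect: Recurrent Sum-GNNs match message passing limit. Preprint.
- Rosenbluth, E., Tönshoff, J., and Grohe, M. (2023). Some might say all you need is sum. *IJCAI*. arXiv:2302.11603.
- Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M. (2019). On the limitations of representing functions on sets. *ICML*.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. (2017). Deep sets. *NeurIPS*.

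## A Proofs

We use three standard facts.

- **Steinitz lemma** [Grinberg and Sevast'yanov, 1980]. Finitely many vectors of norm at most $1$ in $\mathbb R^k$ that sum to zero can be ordered so that every partial sum has norm at most $k$.
- **Chernoff bound.** A sum $X$ of independent indicators with mean $\mu$ satisfies $\Pr[X\le\mu/2]\le\exp(-\mu/8)$.
- **Vertices.** A vertex of a polytope cut out of a unit cube by at most $d$ linear equations has at most $d$ non-integral coordinates.

### Proofs for Section 3

Moves are reversible, and a sequence of moves remains valid when a fixed multiset is added throughout.

Among the letters of each color, choose one representative. Replacing all elements of $x$ by their representatives takes at most $|x|$ moves. A counting query about the result is a counting query about $x$. So it suffices to **assume $|\Sigma|\le2^s$ and prove Theorem 3.1 with $3|x|$ moves.**

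Fix the parameters

$$d=2s^2,\quad B=2d+1,\quad L=2sB,\quad K=d(L^2+1),\quad P=2^{15}d^2L,\quad t=16PL.$$

Thus $K=O(s^8)$, $P=O(s^7)$ and $t=O(s^{10})$.

#### Profiles

For a color $y$, let $C(y)$ be the set of letters $z$ such that some multiset of color $y$ can be turned, by at most $L^2$ moves, into a multiset containing $B$ copies of $z$. If $z\in C(y)$, then *every* multiset of color $y$ can be turned into such a multiset by at most $L^2+1$ moves.

**Lemma A.1.** *Every multiset $x$ has fewer than $L$ elements outside $C(\chi(x))$.*

*Proof.* Suppose $w\le x$ consists of $L$ such elements. If its support has more than $2s$ letters, then it has two distinct $s$-element subsets $a,b$ of the same color, because $\binom{2s+1}{s}>2^s$. Replace $a$ by $b$ repeatedly, until a letter of $a\setminus b$ runs out. This takes at most $L$ moves, preserves the size, and shrinks the support.

After at most $L^2$ moves in total, the support has at most $2s$ letters. One of them, say $z$, then occurs at least $L/(2s)=B$ times. Performing these moves inside $x$ shows that $z\in C(\chi(x))$. But $z$ occurs in the original $w$, a contradiction. ∎

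A *profile* is a sequence $\tau=(y_1,\dots,y_P)$ of colors. Define

$$\Gamma(\tau)=\{z\in\Sigma:\ z\notin C(y_i)\text{ for at most }P/8\text{ indices }i\}.$$

A multiset $x$ *fits* $\tau$ if $x(\Sigma\setminus\Gamma(\tau))\le t$ and there is a decomposition $x=x_1+\dots+x_P$ with $\chi(x_i)=y_i$ for all $i$. Parts may be empty.

**Lemma A.2.** *Every multiset fits some profile.*

*Proof.* Place the elements of $x$ independently and uniformly into $P$ parts. For a profile $\tau=(y_i)$, let $X_\tau$ count the elements $z$ that land in a part $i$ with $z\notin C(y_i)$.

Call $\tau$ *bad* if $x(\Sigma\setminus\Gamma(\tau))>t$. For a bad profile, $X_\tau$ has mean greater than $t/8$. Hence

$$\Pr[X_\tau\le t/16]\le\exp(-t/64)<2^{-sP}.$$

There are at most $2^{sP}$ profiles. So some placement $x=x_1+\dots+x_P$ has $X_\tau>t/16=PL$ for all bad $\tau$. For the profile $\tau=(\chi(x_1),\dots,\chi(x_P))$, Lemma A.1 gives $X_\tau<PL$. This profile is therefore not bad, and $x$ fits it. ∎

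#### Dictionaries

A set $T$ of letters *spans* a letter $z$ if there are subsets $a,b\subseteq T$ with $\chi(z+a)=\chi(b)$. Every set spans its own members.

**Lemma A.3.** *Every $Z\subseteq\Sigma$ has a subset $D$ of size at most $d$ that spans all letters of $Z$.*

*Proof.* In any set $T$, at most $s$ letters $z$ fail to be spanned by $T\setminus\{z\}$. Otherwise, two distinct sets $a,b$ of such letters have the same color. We may assume there is $z\in a\setminus b$. Then $a\setminus\{z\}$ and $b$ witness that $T\setminus\{z\}$ spans $z$, a contradiction.

We build $D$ in rounds. Let $R\subseteq Z$ be the letters not yet spanned. If $|R|<2s$, add all of them to $D$ and stop. Otherwise, choose a uniformly random $2s$-element set $T\subseteq R$ and a uniformly random $z\in T$. The set $T'=T\setminus\{z\}$ spans $z$ with probability at least $1/2$. Given $T'$, the letter $z$ is uniform in $R\setminus T'$. So some $T'$ spans at least half of $R\setminus T'$, and we add it to $D$.

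Fewer than $|R|/2$ letters remain unspanned. As $|Z|\le2^s$, the process ends within $s$ rounds, each adding fewer than $2s$ letters. ∎

For each $Z$, fix such a *dictionary* $D$. For each $z\in Z$, fix $a_z,b_z\subseteq D$ with $\chi(z+a_z)=\chi(b_z)$. Put

$$\varphi(z)=b_z-a_z\in\{-1,0,1\}^D,$$

and extend $\varphi$ additively to multisets over $Z$. Let $\beta$ be the multiset with $B$ copies of each letter of $D$. The next three lemmas refer to one fixed $Z$.

**Lemma A.4.** *Let $p,q$ be multisets over $Z$, and suppose $\Delta=\varphi(q)-\varphi(p)$ satisfies $\|\Delta\|\le d$. Then $\beta+q$ and $(\beta+\Delta)+p$ are connected by $|p|+|q|$ moves.*

*Proof.* Take the vector $\varphi(z)$ for each element $z$ of $q$, the vector $-\varphi(z)$ for each element $z$ of $p$, and $d$ auxiliary copies of $-\Delta/d$. These vectors have norm at most $1$ and sum to zero. Order them by the Steinitz lemma and delete the auxiliary ones. Every partial sum now has norm at most $2d$.

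Let $u_j$ be $\beta$ plus the $j$th partial sum. Since $B=2d+1$, each $u_j$ is a multiset that contains every letter of $D$. The sequence starts at $\beta$ and ends at $\beta+\Delta$.

If step $j$ belongs to an element $z$ of $q$, replacing $z+a_z$ by $b_z$ turns $u_{j-1}+z$ into $u_j$. If it belongs to an element $z$ of $p$, replacing $b_z$ by $z+a_z$ turns $u_{j-1}$ into $u_j+z$. Together these moves consume $q$ and produce $p$. ∎

**Lemma A.5.** *Let $r=r_1+\dots+r_P$ be a multiset over $Z$. There are a set $I$ of at least $P/4$ indices and a multiset $p$ such that*

$$\sum_{i\in I}r_i\le p\le r\qquad\text{and}\qquad\|\varphi(p)-\varphi(r)/2\|\le d/2.$$

*Proof.* The polytope $\{\alpha\in[0,1]^P:\sum_i\alpha_i\varphi(r_i)=\varphi(r)/2\}$ contains $(1/2,\dots,1/2)$. Choose a vertex $\alpha$ that maximizes $\sum_i\alpha_i$, and let $I=\{i:\alpha_i=1\}$. The sum is at least $P/2$ and at most $d$ coordinates are non-integral. So $|I|\ge P/2-d\ge P/4$.

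Next, give each element of the parts outside $I$ its own coefficient in $[0,1]$. Require the corresponding combination of $\varphi$-values to equal $\varphi(r)/2-\sum_{i\in I}\varphi(r_i)$. This is feasible, by assigning $\alpha_i$ to the elements of $r_i$. Choose a vertex of this polytope and round each coefficient to a nearest integer. The combination changes by at most $d/2$ in norm. Let $p$ consist of the parts in $I$ and the elements whose rounded coefficient is $1$. ∎

The next lemma is the core of the proof. Two inputs share a small part $E$, to which $\varphi$ need not apply. Both may need elements of $E$ to produce the stock $\beta$. We show that they can do so with disjoint portions of $E$.

**Lemma A.6.** *Let $x$ fit $\tau$, let $x'$ fit $\tau'$, and let $D\subseteq\Gamma(\tau)\cap\Gamma(\tau')$. Suppose that*

$$x=E+r,\qquad x'=E+r',\qquad |E|\le9dt,$$

*where $r,r'$ are multisets over $Z$ with $\varphi(r)=\varphi(r')$. Then $x$ and $x'$ are connected by at most $|x|+|x'|+4K$ moves.*

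*Proof.* Write $\tau=(y_i)$ and $\tau'=(y'_j)$. Regard the elements of $E$ as distinct tokens, present in both $x$ and $x'$. The decompositions that witness fitting then take the form $x_i=E_i+r_i$ and $x'_j=E'_j+r'_j$. Each token lies in exactly one $E_i$ and exactly one $E'_j$.

Apply Lemma A.5 to $r$ and to $r'$, obtaining $(I,p)$ and $(I',p')$. Put $q=r-p$ and $q'=r'-p'$. Since $\varphi(r)=\varphi(r')$,

$$\Delta:=\varphi(q)-\varphi(p')=\varphi(q')-\varphi(p)\qquad\text{and}\qquad\|\Delta\|\le d.$$

*Splitting $E$.* Let $\theta=2304\,dL$. As $|E|\le144\,dPL$, at most $P/16$ indices $i$ have $|E_i|>\theta$. For each $z\in D$, the number of $i\in I$ with $z\in C(y_i)$ and $|E_i|\le\theta$ is therefore at least

$$P/4-P/8-P/16\ge d.$$

Choose such an index $i(z)$ for each $z\in D$, all distinct. Let $F=\sum_{z\in D}E_{i(z)}$ and $F'=E-F$. Then $|F|\le d\theta$.

At most $d\theta$ of the parts $E'_j$ contain a token of $F$. For each $z\in D$, the number of $j\in I'$ such that $z\in C(y'_j)$ and $E'_j$ contains no token of $F$ is therefore at least

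$$P/4-P/8-d\theta=1792\,d^2L\ge d.$$

Choose such an index $j(z)$ for each $z\in D$, all distinct.

*Producing the stock.* By construction,

$$F+p\ge\sum_{z\in D}x_{i(z)}\qquad\text{and}\qquad F'+p'\ge\sum_{z\in D}x'_{j(z)}.$$

Each selected part yields $B$ copies of its letter $z$ within $L^2+1$ moves. Hence there are multisets $c,c'$ such that at most $K$ moves turn $F+p$ into $\beta+c$, and at most $K$ moves turn $F'+p'$ into $\beta+c'$.

*Meeting in the middle.* Using Lemma A.4 for the second arrow,

$$\begin{aligned}
x=(F+p)+F'+q\ &\longrightarrow\ c+F'+\beta+q\\
&\longrightarrow\ c+(\beta+\Delta)+(F'+p')\\
&\longrightarrow\ c+c'+2\beta+\Delta .
\end{aligned}$$

This takes at most $2K+|q|+|p'|$ moves. In the same way,

$$\begin{aligned}
x'=(F'+p')+F+q'\ &\longrightarrow\ c'+F+\beta+q'\\
&\longrightarrow\ c'+(\beta+\Delta)+(F+p)\\
&\longrightarrow\ c+c'+2\beta+\Delta
\end{aligned}$$

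takes at most $2K+|q'|+|p|$ moves. Follow the first sequence and then the reverse of the second. ∎

#### Theorem 3.1

*Proof.* Suppose we know a multiset $E\le x$ and a set $S$ with $(x-E)(S)>0$. Then binary search finds a letter $z\in S$ with $x(z)>E(z)$, using at most $s$ queries.

The algorithm first asks for $|x|$. If $|x|\le4K$, it learns $x$ completely by repeated binary search, using $O(s^9)$ queries. Assume from now on that $|x|>4K$.

*The algorithm.* It maintains a known multiset $E\le x$, initially empty. It also maintains a set of *open* ordered pairs of profiles, initially all pairs. Put $m(\tau)=E(\Sigma\setminus\Gamma(\tau))$. The *weight* of $(\tau,\tau')$ is $2^{-m(\tau)-m(\tau')}$, and $\Phi$ is the total weight of the open pairs.

While some pair is open, the algorithm performs a phase. Let $Z$ be the set of letters $z$ for which the open pairs with $z\notin\Gamma(\tau)\cap\Gamma(\tau')$ have total weight at most $\Phi/(2d)$. The query $x(\Sigma\setminus Z)$ decides between two cases.

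- **(a)** Some element of $x-E$ lies outside $Z$. Find one and add it to $E$. Close all pairs with $m(\tau)>t$ or $m(\tau')>t$.
- **(b)** All elements of $x-E$ lie in $Z$. Let $D$ and $\varphi$ be the dictionary and linear map of $Z$. Learn $\varphi(x-E)$, using two queries per coordinate. Close all pairs with $D\subseteq\Gamma(\tau)\cap\Gamma(\tau')$.

All choices follow fixed rules.

*Number of queries.* Initially $\Phi\le2^{2sP}\le2^t$, and $\Phi$ never increases. At the start of each phase every open pair has weight at least $2^{-2t}$, so $\Phi\ge2^{-2t}$.

In case (a), pairs of total weight more than $\Phi/(2d)$ lose at least half of their weight. So $\Phi$ is multiplied by at most $1-1/(4d)$. Since

$$(1-1/(4d))^{9dt}\le\exp(-9t/4)<2^{-3t},$$

case (a) occurs at most $9dt$ times. In particular, $|E|\le9dt$ throughout.

In case (b), the pairs that stay open have total weight at most $|D|\cdot\Phi/(2d)\le\Phi/2$. So case (b) occurs at most $3t+1$ times. The number of queries is at most

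$$1+9dt(s+1)+(3t+1)(2d+1)=O(s^{13}).$$

*Correctness.* Let $x$ and $x'$ yield the same answers. Then $|x|=|x'|$ and the two runs coincide. In particular, $E\le x$ and $E\le x'$ at all times. By Lemma A.2, $x$ fits some $\tau$ and $x'$ fits some $\tau'$. We always have $m(\tau)\le x(\Sigma\setminus\Gamma(\tau))\le t$, and likewise $m(\tau')\le t$.

So the pair $(\tau,\tau')$ is never closed in case (a). It is therefore closed in case (b). In that phase all hypotheses of Lemma A.6 hold, and $x,x'$ are connected by at most $2|x|+4K\le3|x|$ moves. ∎

### Proofs for Section 4

#### Lemma 4.1

*Proof.* Put $\nu=2^s$. The positive multiples of any $z\in M$ eventually run through a cycle. This cycle is a group, and we denote its identity by $e(z)$. Thus $e(z)$ is an idempotent positive multiple of $z$, and $jz+e(z)=jz$ for all $j\ge\nu$.

Order the idempotents by $e\preceq e'$ if $e+e'=e'$. For an idempotent $e$ and a set $A\subseteq M$, let

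$$J(e,A)=\Big\{e+\sum_{z\in T}e(z):T\subseteq A\Big\}.$$

We claim that if $|J(e,A)|\ge2$, then some $z\in A$ satisfies

$$|J(e+e(z),A)|\le\Big(1-\frac1{2s}\Big)|J(e,A)|.\tag{1}$$

Represent the greatest element of $J=J(e,A)$ by an inclusion-minimal $T$. By minimality, distinct subsets of $T$ represent distinct elements, so $|T|\le s$. Every other $y\in J$ has $e(z)\not\preceq y$ for some $z\in T$. Hence one $z\in T$ has $e(z)\not\preceq y$ for at least $(|J|-1)/s\ge|J|/(2s)$ elements $y$. None of these lies in $J(e+e(z),A)$, which is a subset of $J$. This proves (1).

We maintain $e$ and $A$, initially $0$ and $M$, with the invariants

$$[x]+e=[x]\qquad\text{and}\qquad x(M\setminus A)\le\nu\,|M\setminus A|.$$

A round starts with $A_0=A$. As long as $|J(e,A_{j-1})|\ge2$, choose $z_j$ satisfying (1) for $A_{j-1}$, and put $A_j=A_{j-1}\setminus\{z_j\}$. This requires no queries and ends at some $\ell\le\nu$ with $J(e,A_\ell)=\{e\}$.

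Call an index $j$ *light* if $x(\{z_1,\dots,z_j\})\le j\nu$. One capped query tests this, and $0$ is light.

- If $\ell$ is light, set $A=A_\ell$ and stop.
- Otherwise, binary search finds $j$ such that $j-1$ is light and $j$ is not. This does not require lightness to be monotone. Then $x(z_j)>\nu$, so $[x]+e(z_j)=[x]$. Replace $(e,A)$ by $(e+e(z_j),A_{j-1})$ and start a new round.

Both cases preserve the invariants. By (1), there are $O(s^2)$ rounds, each with at most $s+1$ queries.

At the end, $x(M\setminus A)\le4^s$ and $e+e(z)=e$ for all $z\in A$. We have

$$[x]=[x|_{M\setminus A}]+\big(e+[x|_A]\big).$$

Corollary 3.2 determines the first term, with all answers at most $4^s$.

For the second term, let $H$ be the group of invertible elements of the monoid $e+M$, whose identity is $e$. For $z\in A$, a positive multiple of $e+z$ equals $e+e(z)=e$, so $e+z\in H$. The second term is thus $\sum_{z\in A}x(z)(e+z)$, evaluated in $H$.

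Write $H\cong\prod_i\mathbb Z/k_i$ with all $k_i\ge2$. For each $i$ and each binary position, count modulo $k_i$ the elements $z$ of $x|_A$ for which the $i$th coordinate of $e+z$ has a $1$ in that position. These $\sum_i\lceil\log k_i\rceil\le2s$ queries determine the sum.

Finally, if $k_0y=(k_0+1)y$ for all $y$, then $H$ is trivial, and no modular query is made. ∎

#### Theorem 4.2 and Corollary 4.3

*Proof.* Write $x\equiv x'$ if $f(x+w)=f(x'+w)$ for all multisets $w$. This is a congruence, so its classes form a commutative monoid $M$. Two multisets that have orderings leading the scanner to the same state are congruent. Hence $|M|\le2^s$.

The class of $x$ determines $f(x)$ and is the sum of the classes of the elements of $x$. A counting query about these classes is a counting query about $x$. If $f$ is aperiodic, then $k_0z\equiv(k_0+1)z$ for every letter $z$, and so $k_0y=(k_0+1)y$ throughout $M$.

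Lemma 4.1 therefore gives a decision tree for $f$ of depth $O(s^{13})$, with at most $4^s+2$ children per node. Number its nodes by integers of $O(s^{14})$ bits.

We use one counting layer per level of the tree. A vertex $v$ keeps its original feature $h(v)$ and a tree node $\sigma(v)$, which the first layer takes to be the root. The message from $w$ to $v$ is $1$ if $\mathrm{msg}(h(v),h(w))$ lies in the set queried at $\sigma(v)$, and $0$ otherwise. The sum $c$ of these messages answers the query, and $v$ moves to the corresponding child. At a leaf it stays put. The last layer also applies $\mathrm{upd}$ to $h(v)$ and the value at the leaf.

It remains to realize these steps by FNNs. The message is a function of $\sigma(v)$ and a letter, so it has a finite domain. For the update, one ReLU node gives

$$\min(c,4^s+1)=c-\mathrm{ReLU}(c-4^s-1).$$

For each $k\le2^s$, the pair $\big(\sin(2\pi c/k),\,\sin(2\pi c/k+\pi/2)\big)$ determines $c\bmod k$. All these quantities and $\sigma(v)$ range over a finite set, so a ReLU FNN maps them to the next node. In the aperiodic case the sine nodes are omitted.

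Corollary 4.3 follows by replacing the layers one at a time. ∎

#### Theorem 4.4

*Proof.* Use the congruence above and put $\nu=2^s$. Since $f$ is not aperiodic, some letter $z$ has $\nu z\not\equiv(\nu+1)z$. So there is a multiset $w$ for which $k\mapsto f(w+kz)$ is periodic and non-constant on $k\ge\nu$.

Consider the star whose leaves carry $w+kz$ and whose center carries a fixed letter. We argue as in Section 6 of [Rosenbluth et al., 2023]. The functions of $k$ that eventually coincide with a polynomial are closed under affine combinations, multiplication by $k$, and ReLU. By induction on the layers, every feature coordinate that a ReLU Sum-GNN computes on this star is such a function.

If the output at the center stays within a bounded distance of $f(w+kz)$, it is therefore eventually constant. Its error is then at least half the distance between two distinct values of the periodic sequence. This positive bound does not depend on the GNN. ∎

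#### Theorem 4.5 and Corollary 4.7

*Proof.* Fix one ordering of each multiset. If $|a|\le n$, color $a$ by its size together with the scanner's state after reading it. Give all larger multisets one further color. There are at most $(n+1)2^s+1$ colors.

A move $w+a\to w+b$ from a multiset of size at most $n$ preserves the size. The scanner gives the same output on $a$ followed by $w$ as on $b$ followed by $w$. Hence the move changes $f$ by at most $2\delta$.

Run the algorithm of Theorem 3.1, which asks $O((s+\log n)^{13})$ queries. For each possible sequence of answers, fix an input $x^*$ that yields it. Define $\tilde f(x)=f(x^*)$ for all $x$ with those answers. If $|x|\le n$, at most $5n$ moves connect $x$ to $x^*$, so $\|\tilde f(x)-f(x)\|\le10n\delta$.

On inputs of size at most $n$, all answers lie in $\{0,\dots,n\}$, so the decision tree is finite. The construction for Theorem 4.2 implements it with ReLU alone.

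For Corollary 4.7, take $\delta=0$ and answer one query per pass, using a counter modulo $n+1$. Between passes, store the previous answers. ∎

#### Corollary 4.6

*Proof.* Let $\eta=\varepsilon/(10n^2\lambda)$. Partition $[0,1]^k$ into $\lceil1/\eta\rceil^k$ cells of diameter at most $\eta$. Choose a point of $W$ in each cell that meets $W$, taking the identity in its own cell. These points are the states of a scanner. It starts at the identity $u_0$. On reading $z_j$, it moves to the chosen point $u_j$ in the cell of $u_{j-1}\oplus z_j$.

For an input $z_1,\dots,z_\ell$ with $\ell\le n$, put $c_j=z_{j+1}\oplus\dots\oplus z_\ell$. Then

$$\|u_j\oplus c_j-u_{j-1}\oplus c_{j-1}\|=\|u_j\oplus c_j-(u_{j-1}\oplus z_j)\oplus c_j\|\le\lambda\eta .$$

Summing over $j$ shows that the scanner is $(n,n\lambda\eta)$-accurate. It has $O(k\log(\lambda n/\varepsilon))$ bits, and Theorem 4.5 applies. ∎

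### Proofs for Section 5

#### Theorem 5.1

*Proof.* The alphabet is the plane $\mathbb F_q^2$. A *line* will mean one of its $q^2$ non-vertical lines. For each line $\ell$, choose a subset $I_\ell\subseteq\ell$ with at least two points. The number of such families $I$ is

$$(2^q-q-1)^{q^2}\ge2^{(q-1)q^2}.$$

Let $f_I(x)=1$ if the support of $x$ has at most one point or is contained in some $I_\ell$. Otherwise let $f_I(x)=0$. This aggregation depends only on the support, so it is aperiodic. Two distinct points lie on at most one line. So a scanner needs only an initial state, a state for each point, a state for each line, and a rejecting state. Hence $f_I$ is an $s$-bit aggregation.

We use a single bipartite graph. It has a *sender* for each point, with that point as its feature. It has a *receiver* $u_X$ for each subset $X$ of a line with $|X|\ge2$, adjacent to the senders in $X$. All receivers have input feature $(0,0)$.

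Suppose every $T_{f_I}$ is computed, with error less than $1/2$, by a broadcast GNN over the library with at most $m$ layers. Pad each of these GNNs to exactly $m\ge1$ layers. The *history* of a receiver is its sequence of $m$ aggregated values. For each $I$, record the following about the run of its GNN on our graph:

1. the aggregation used in each layer;
2. the message of each sender in each layer;
3. the history of $u_{I_\ell}$ for each line $\ell$.

There are at most $2^{mb(1+2q^2)}\le2^{3mbq^2}$ possible records.

We claim that the record determines $I$. Since messages do not depend on the receiver, items 1 and 2 determine the history of every receiver. Receivers with equal histories have equal outputs. So if $X\subseteq\ell$ and $u_X$ has the history recorded for $\ell$, then $f_I(X)=1$. As $|X|\ge2$, this forces $X\subseteq I_\ell$. The set $I_\ell$ is itself such an $X$. It is therefore the union of all such sets, which proves the claim.

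It follows that $3mbq^2\ge(q-1)q^2$, that is, $m\ge(q-1)/(3b)$. ∎
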